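# Off by One: LapSum and Noisy Ranking, Sorting and Top-k Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the closed-form LapSum operators describe, to within one position, the result of adding independent Laplace noise to the scores and sorting them. The probability that an item enters the noisy top-$k$ always lies between its LapSum top-$(k-1)$ and top-$(k+1)$ values. This holds for every score vector, dimension and temperature. Consequently, the two top-$k$ vectors are at $\ell_1$ distance at most $2$. We also compare their Jacobians, entry by entry, at the optimal rate. Finally, we characterize the even, positive, locally Lipschitz densities that admit a dimension-free bound, and we find the order of the worst-case error for all log-concave ones. For Gaussian noise it grows like $\sqrt{\log n}$.

## 1. Introduction

Ranking, sorting and top-$k$ selection must be smoothed before they can be used in gradient training. One way is to add independent noise to the scores, apply the hard operation, and average (Berthet et al., 2020). The outputs are then selection probabilities of an explicit randomized algorithm, but they are usually estimated by Monte Carlo. LapSum (Struski et al., 2025) takes another way. It places a Laplace distribution at each score and cuts their sum at a deterministic threshold, which gives values and gradients in $O(n\log n)$ time.

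Do the two constructions compute the same thing? They are not equal, because the noisy threshold is random. The number of noisy scores below the LapSum threshold can fluctuate by order $\sqrt n$, so the obvious coupling gives an error of that order. Even for two items, the ratio of corresponding outputs can be arbitrarily large.

Our approach is to measure the discrepancy by a change of the budget $k$. Let $\pi_j(k)$ be the probability that item $j$ belongs to the top-$k$ under Laplace noise, and let $p_j(k)$ be its LapSum value at the same temperature. The main result of this paper is

$$
p_j(k-1)\ \le\ \pi_j(k)\ \le\ p_j(k+1). \tag{1}
$$

In detail, we

- prove (1), and its analogue for log-concave densities, with no assumption on the scores (Theorem 3.3);
- deduce that each column of the LapSum permutation matrix gives the law of the item's noisy rank up to one position (Corollary 3.6);
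- show that the two Jacobians agree with relative error $O(S^{-1/2})$ for large $S=\sum_j\min(p_j,1-p_j)$ (Theorem 4.3);
- determine which densities can replace the Laplace density, and how fast the error grows for the log-concave ones that cannot (Theorems 5.1 and 5.2).

## 2. Related Work

**Threshold relaxations** for a general even density were set out by Struski et al. (2025). Antczak et al. (2026) accelerate the Laplace case. They interpret $p_j$ as the probability that a noisy score passes the deterministic threshold. Such formulas also arise as choice probabilities under an extremal *dependent* coupling of the noise (Natarajan et al., 2009).

**Perturbed optimizers** use independent noise (Berthet et al., 2020; Cordonnier et al., 2021). Top-$k$ selection with Laplace noise is also the selection step of the private mechanism of Qiao et al. (2021).

The closest results concern **order sampling** (Rosén, 1997), where $\pi_j$ and $p_j$ are the true and target inclusion probabilities. Under regularity assumptions, Rosén (2000) obtains relative error $O(\log k/\sqrt k)$ for the standard schemes. Logistic noise gives Pareto sampling, for which Bondesson et al. (2006) derive finer asymptotic approximations. Gumbel noise gives the characteristic-time approximation for caches (Fagin, 1977; Fricker et al., 2012). Thus asymptotic closeness is a classical idea. To our knowledge, the exact inequality (1), the uniform comparison of Jacobians, and the classification of densities are new.

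Our tools come from **heterogeneous order statistics**. Sen (1970) bounds their medians and tails. Bapat and Kochar (1994) prove that the ratio of consecutive order-statistic densities is monotone when the variables are ordered in likelihood ratio. Proposition 3.4 strengthens this, for log-concave location families, to exponential growth.

## 3. General comparison theory for soft and noisy orders

We first work with a general density. The next section specializes to the Laplace distribution.

### 3.1 Soft and noisy operators

Throughout, $f$ is an even, strictly positive, locally Lipschitz density with distribution function $F$. A temperature $\alpha\ne0$ is absorbed by replacing the scores $r\in\mathbb R^n$ with $r/\alpha$. We therefore take $\alpha=1$, so that the smallest scores are selected. Put

$$
F_i(t)=F(t-r_i),\qquad f_i=F_i',\qquad M=\sum_{i=1}^nF_i,\qquad b=M^{-1},\qquad p_i(x)=F_i(b(x)).
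$$

We set $b(x)=-\infty$ for $x\le0$ and $b(x)=\infty$ for $x\ge n$. With indices starting from $1$, the operators of Struski et al. (2025) are

$$
F\text{-Top}(r,k)=p(k),\qquad F\text{-Sort}(r)_k=b(k-\tfrac12),\qquad F\text{-Perm}(r)_{kj}=P_{kj}=p_j(k)-p_j(k-1).
$$

Let $X_1,\dots,X_n$ be independent with densities $f_1,\dots,f_n$. Write $T_1<\dots<T_n$ for their order statistics and $R_j$ for the rank of $X_j$. Let $T_k^j$ be the $k$-th order statistic after deleting $X_j$. For $1\le k<n$,

$$
\pi_j(k):=\Pr(R_j\le k)=\mathbb E F_j(T_k^j),\qquad \sum_j\pi_j(k)=k,\qquad T_k\le T_k^j\le T_{k+1}. \tag{2}
$$

**Example 3.1.** For Laplace noise and $r=(0,d)$ with $d>0$, we have $p_2(1)=\frac12e^{-d/2}$ and $\pi_2(1)=\frac14(2+d)e^{-d}$. Their ratio is unbounded.

We also use the auxiliary values $\bar\pi_j(k)=\mathbb EF_j(T_k)$.

**Observation 3.2.** *We have $\pi_j(k)-\bar\pi_j(k)=\mathbb E[F_j(X_j)\mathbf 1_{R_j=k}]$. Consequently,*

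$$
\|\pi(k)-\bar\pi(k)\|_1\le1,\qquad k-1\le\mathbb EM(T_k)\le k.
$$

*Proof.* The difference equals $\int f_j(t)\Pr(T_k\le t<T_k^j)\,dt$, where $T_n^j=\infty$. The event says that $X_j\le t$ and exactly $k-1$ other variables are at most $t$. Its probability is $F_j(t)\Pr(R_j=k\mid X_j=t)$, which gives the identity. Now sum over $j$. ∎

**The constant of a density.** Define

$$
L=\operatorname*{ess\,sup}\frac{|f'|}{f},\qquad \kappa=\inf\frac{f}{F(1-F)},\qquad \Lambda=\frac L\kappa,
$$

with $\Lambda=\infty$ if $L=\infty$ or $\kappa=0$. Integrating the tails gives $f\le L\min(F,1-F)$, and hence $\Lambda\ge1$. The standard Laplace and logistic densities both have $L=\kappa=1$. Rescaling $f$ does not change $\Lambda$, so **we normalize $\kappa=1$ whenever $\kappa>0$**.

Suppose that $f$ is log-concave. Then $I(u)=f(F^{-1}(u))$ is concave, because $I'\circ F=(\log f)'$. Thus $I(u)\ge2f(0)\min(u,1-u)$, and so $2f(0)\le\kappa\le4f(0)$. After normalization,

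$$
I(u)\ge u(1-u),\qquad \tfrac14\le f(0)\le\tfrac12. \tag{3}
$$

Moreover, $f_i/f_j$ is nondecreasing when $r_i\ge r_j$. Therefore

$$
r_i\ge r_j\quad\Longrightarrow\quad F_i\circ F_j^{-1}\text{ is convex}. \tag{4}
$$

### 3.2 Interlacing

**Theorem 3.3.** *Let $f$ be log-concave and let $m\ge\Lambda$ be an integer. For all $r\in\mathbb R^n$, all $j$, and all integers $1\le k<n$,*

$$
p_j(k-m)\le\pi_j(k)\le p_j(k+m).
$$

The proof rests on two propositions. The first uses a standard property of the elementary symmetric polynomials $e_k$ in positive variables $\theta_l$:

> (E) If every $\log\theta_l$ increases by an amount in $[a,a']$, then so does $\log(e_k/e_{k-1})$.

Indeed, the ratio is homogeneous of degree one. Its derivative in $\theta_l$ has the sign of $e_{k-1}^2-e_ke_{k-2}$ in the remaining variables, which is nonnegative by Newton's inequalities.

**Proposition 3.4.** *Let $f$ be log-concave and let $\rho_k$ be the density of $T_k$. For $1\le k<n$, the function $e^{-t}\rho_{k+1}(t)/\rho_k(t)$ is nondecreasing.*

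*Proof.* By continuity we may assume that the scores are distinct. Suppressing the argument $t$, we have

$$
\sum_{k=1}^n\rho_kz^{k-1}=\sum_i f_i\prod_{l\ne i}(1-F_l+F_lz). \tag{5}
$$

Substitute $z=-(1-c)/c$, so that $1-F_l+F_lz=(c-F_l)/c$. The polynomial then vanishes whenever

$$
\sum_i\frac{f_i}{c-F_i}=0. \tag{6}
$$

This equation has one simple root in each gap between consecutive values $F_i$. Call these roots $c_1,\dots,c_{n-1}$, and put $\theta_l=c_l/(1-c_l)$. Then (5) equals $\rho_1\prod_l(1+\theta_lz)$, so

$$
\rho_{k+1}/\rho_k=e_k(\theta)/e_{k-1}(\theta).
$$

By the implicit function theorem, each root $c=c_l(t)$ is locally Lipschitz. Differentiate (6), using $f_i=I(F_i)$ and $f_i'=I'(F_i)f_i$. For almost every $t$ we obtain

$$
c'=\frac{\sum_iw_i\,[\,I(F_i)+I'(F_i)(c-F_i)\,]}{\sum_iw_i},\qquad w_i=\frac{f_i}{(c-F_i)^2}.
$$

Each bracket is the value at $c$ of a tangent to the concave function $I$. Hence $c'\ge I(c)\ge c(1-c)$, that is, $(\log\theta_l)'\ge1$. Property (E) completes the proof. ∎

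Let $\mathcal G_m$ be the class of bounded $C^1$ functions $G$ such that $G'>0$ and $\log G'$ is $m$-Lipschitz. This class is closed under translations and sums. For a random variable $T$, write

$$
\langle T\rangle_G=G^{-1}(\mathbb EG(T)).
$$

**Proposition 3.5.** *Let $f$ be log-concave, let $k,m\ge1$ be integers with $k+m\le n$, and let $G,H\in\mathcal G_m$. Then*

$$
\langle T_k\rangle_G\le\frac1m\log\mathbb Ee^{mT_k}\le-\frac1m\log\mathbb Ee^{-mT_{k+m}}\le\langle T_{k+m}\rangle_H .
$$

*Proof.* By Proposition 3.4, the positive function $\varphi(t)=e^{-mt}\rho_{k+m}(t)/\rho_k(t)$ is nondecreasing. Chebyshev's association inequality gives

$$
\mathbb Ee^{mT_k}\;\mathbb Ee^{-mT_{k+m}}=\mathbb Ee^{mT_k}\;\mathbb E\varphi(T_k)\le\mathbb E\big[e^{mT_k}\varphi(T_k)\big]=1.
$$

This proves the middle inequality and shows that both moments are finite. Next, $G'(t)e^{-mt}$ is nonincreasing, so $G$ is a concave function of $e^{mt}$. Likewise, $H$ is a convex function of $-e^{-mt}$. Jensen's inequality gives the two outer inequalities. ∎

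*Proof of Theorem 3.3.* Since $m\ge L$, every $F_i$ belongs to $\mathcal G_m$. Give each item its own threshold

$$
\beta_j(k)=\langle T_k^j\rangle_{F_j},\qquad\text{so that}\qquad F_j(\beta_j(k))=\pi_j(k).
$$

We claim that, whenever $k\ge1$ and $k+m<n$,

$$
\beta_j(k)\le\beta_i(k+m)\qquad\text{for all }i,j. \tag{7}
$$

Suppose first that $r_i\le r_j$. Apply Proposition 3.5 to the sample without $X_j$ to get

$$
\beta_j(k)\le\langle T^j_{k+m}\rangle_{F_i}\le\langle T^i_{k+m}\rangle_{F_i}=\beta_i(k+m).
$$

For $i\ne j$, the second step replaces $X_i$ by the stochastically larger $X_j$.

Suppose next that $r_i>r_j$. By (4), Jensen's inequality, and $T_k^j\le T_{k+1}\le T^i_{k+m}$,

$$
\beta_j(k)\le\langle T_k^j\rangle_{F_i}\le\beta_i(k+m).
$$

This proves (7). Apply $F_i$ to (7) and sum over $i$:

$$
M(\beta_j(k))\le\sum_i\pi_i(k+m)=k+m.
$$

Thus $\beta_j(k)\le b(k+m)$, which is the upper bound. If $k-m\ge1$, then (7) also gives $\beta_i(k-m)\le\beta_j(k)$ for all $i$. Hence $M(\beta_j(k))\ge k-m$, which is the lower bound. When $k+m\ge n$ or $k-m\le0$, the corresponding bound is trivial. ∎

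### 3.3 Top-k, permutations and sorting

**Corollary 3.6.** *Under the assumptions of Theorem 3.3:*

1. *$\|\pi(k)-p(k)\|_1\le2m$.*
2. *For each $j$, the rank $R_j$ can be coupled with a variable $R_j^*$ of law $(P_{kj})_{k=1}^n$ so that $|R_j-R_j^*|\le m$ almost surely.*
3. *The noisy sorted values satisfy*

$$
b(k-m-1)\le-\frac1m\log\mathbb Ee^{-mT_k}\le\mathbb ET_k\le\frac1m\log\mathbb Ee^{mT_k}\le b(k+m). \tag{8}
$$

*Proof.* The coordinates of $\pi(k)-p(k)$ sum to zero. Their positive parts sum to at most $\sum_j(p_j(k+m)-p_j(k))\le m$. This proves the first claim.

For the second, let $U$ be uniform on $(0,1)$. Take $R_j=\min\{k:\pi_j(k)\ge U\}$ and $R_j^*=\min\{k:p_j(k)\ge U\}$, with $k$ ranging over integers, and apply Theorem 3.3.

For the third, note that $M\in\mathcal G_m$ and that $b(l-1)\le\langle T_l\rangle_M\le b(l)$ by Observation 3.2. Proposition 3.5 with $G=H=M$ gives the outer inequalities. The inner ones follow from Jensen's inequality. ∎

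## 4. Consequences for LapSum

In this section $f$ is the standard Laplace density, so Theorem 3.3 holds with $m=1$ and gives (1). Here and in the appendices, for a fixed $k$ we abbreviate

$$
b=b(k),\qquad p_i=p_i(k),\qquad \pi_i=\pi_i(k),\qquad s_i=f_i(b),\qquad S=\sum_is_i .
$$

For the Laplace density, $s_i=\min(p_i,1-p_i)$. Thus $S$ measures how many items are undecided, and it is available from the forward pass.

### 4.1 Accuracy of the values

Since $\log M'$ is $1$-Lipschitz, we have $|M(t)-k|\ge S(1-e^{-|t-b|})$. Hence

$$
|b(k\pm x)-b|\le-\log(1-x/S)\qquad(0\le x<S). \tag{9}
$$

The right side is at most $2x/S$ when $x\le S/2$.

**Corollary 4.1.** *If $S>1$, then $|\pi_j-p_j|\le s_j/(S-1)$ for every $j$.*

*Proof.* Use (1), and integrate $f_j(t)\le s_je^{|t-b|}$ between $b$ and $b(k\pm1)$, applying (9). ∎

The same proof applies to the logistic density, where $s_j=p_j(1-p_j)$. For Pareto sampling with targets bounded away from $1$, it gives relative error $O(1/k)$ with an explicit constant, in place of Rosén's $O(\log k/\sqrt k)$.

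LapSum accepts real budgets, so one may ask for a fractional shift in (1). Appendix B shows that little can be gained.

**Proposition 4.2.** *If $\pi_j(k)\le p_j(k+\sigma)$ for all $n,r,j,k$, then $\sigma\ge5/8$.*

### 4.2 Accuracy of the derivatives

Training depends on Jacobians, and closeness of values does not by itself control them.

**Theorem 4.3.** *Suppose that $S\ge25$, and put $\varepsilon=25/\sqrt S$. For all $i,j$,*

$$
e^{-\varepsilon}\le\frac{\partial\pi_j/\partial r_i}{\partial p_j/\partial r_i}\le e^{\varepsilon},\qquad e^{-\varepsilon}\le\frac{\Pr(R_j=k)}{P_{kj}}\le e^{\varepsilon}.
$$

*Moreover, in the positive semidefinite order,*

$$
e^{-\varepsilon}\Big(-\frac{\partial p}{\partial r}\Big)\preceq-\frac{\partial\pi}{\partial r}\preceq e^{\varepsilon}\Big(-\frac{\partial p}{\partial r}\Big).
$$

The proof is in Appendix A. We have not optimized the constant, but the rate is optimal.

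**Example 4.4.** Let $r=0$ and $n=2k$, so that $S=k$. Then $-\partial p_j/\partial r_j=\frac12-\frac1{2n}$. On the other hand,

$$
-\partial\pi_j/\partial r_j=\mathbb Ef(T_k^j)=\tfrac12-\mathbb E|B-\tfrac12|,\qquad B\sim\mathrm{Beta}(k,k).
$$

The relative difference has order $S^{-1/2}$.

## 5. Results for other densities

For $n\ge2$, let

$$
D_n=\sup\{\|\pi(k)-p(k)\|_1:\ r\in\mathbb R^n,\ k=1,\dots,n-1\}.
$$

Below, $c$ and $C$ denote positive absolute constants. The first theorem does not assume log-concavity.

**Theorem 5.1.** *For every even, positive, locally Lipschitz density,*

$$
\Lambda/8-2\le\sup_nD_n\le C\Lambda.
$$

*In particular, the error is bounded independently of the dimension if and only if $\log f$ is Lipschitz and $f/(F(1-F))$ is bounded away from zero.*

Interlacing with shift $\sigma$ implies $D_n\le2\sigma$. The linear dependence on $\Lambda$ in Theorem 3.3 is therefore necessary.

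**Theorem 5.2.** *Let $f$ be log-concave. Let $u_n\in(0,\frac12]$ be the unique solution of $I(u)=\kappa nu^2$, and put $h_n=nu_n$. Then*

$$
c\,h_n-1\le D_n\le10h_n+4.
$$

The proofs are in Appendices B and C. For $f\propto e^{-|x|^\beta}$ with $\beta\ge1$, we have $I(u)/u\asymp(\log(1/u))^{1-1/\beta}$, and hence $h_n\asymp(\log n)^{1-1/\beta}$. Table 1 shows that both lighter and heavier tails can destroy the dimension-free bound.

*Table 1. Soft top-$k$ compared with noisy top-$k$ for the same density.*

| Density | $\Lambda$ | Least shift valid for all $n$ | $D_n$ as $n\to\infty$ |
|---|---|---|---|
| Laplace | $1$ | between $5/8$ and $1$ | at most $2$ |
| Logistic | $1$ | at most $1$ | at most $2$ |
| Gaussian | $\infty$ | none | $\Theta(\sqrt{\log n})$ |
| Exponential power, $\beta>1$ | $\infty$ | none | $\Theta((\log n)^{1-1/\beta})$ |
| Cauchy | $\infty$ | none | unbounded |

## 6. Conclusions

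LapSum gives the rank distribution of every item under Laplace noise to within one position. When many items are undecided, it also gives the gradient of perturbed top-$k$ with small relative error, without sampling. The constant $\Lambda$ decides which densities admit a dimension-free comparison of values, and the Laplace density attains its minimum.

The best fractional shift in (1) remains open within $[5/8,1]$. Our coupling of ranks treats one item at a time and makes no claim about the joint law of the permutation.

## Impact Statement

This work is theoretical. It supplies error bounds for replacing Monte Carlo estimates of selection and rank probabilities by a closed formula.

## A. Comparison of derivatives

We prove Theorem 4.3. The notation $x=ye^{\pm a}$ means $|\log(x/y)|\le a$. For a set $A$ of items, let $N_A(t)=\#\{l\in A:X_l\le t\}$. Since $25\le S\le\min(k,n-k)$, all indices below are in range.

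For a set $J$ of one or two items, with complement $A$, define

$$
g(t)=\Pr(N_A(t)=k-1),\qquad W_J=\int g(t)\prod_{j\in J}f_j(t)\,dt.
$$

Then $W_{\{j\}}=\Pr(R_j=k)$. For $J=\{i,j\}$ we have

$$
\pi_j=\int f_j(t)\big[\Pr(N_A(t)\le k-1)-F_i(t)g(t)\big]\,dt,
$$

so $W_{\{i,j\}}=\partial\pi_j/\partial r_i$. We will show that

$$
W_J=\frac{\prod_{j\in J}s_j}{S}\;e^{\pm23/\sqrt S}. \tag{10}
$$

**Deleting one more item.** For $l\in A$, let

$$
\lambda_l(t)=\frac{\Pr(N_{A\setminus l}(t)=k-1)}{\Pr(N_{A\setminus l}(t)=k-2)}.
$$

This is $e_{k-1}/e_{k-2}$ evaluated at the odds $F_a/(1-F_a)$, $a\in A\setminus l$. The logarithm of each of these odds has slope in $[1,2]$. By (E), so does $\log\lambda_l$, which therefore has a zero $t_l$.

A sum of independent Bernoulli variables has a log-concave law, and each of its modes is within $1$ of its mean (Darroch, 1964). At $t_l$, both $k-2$ and $k-1$ are modes of $N_{A\setminus l}$, so its mean lies in $[k-2,k-1]$. At most three items were deleted, and hence $|M(t_l)-k|\le2$. By (9), $|t_l-b|\le4/S$. Thus

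$$
|\log\lambda_l(t)|\le2|t-b|+8/S.
$$

Conditioning on $X_l$ gives

$$
g(t)=\Pr(N_{A\setminus l}(t)=k-1)\,\big(1-F_l(t)+F_l(t)/\lambda_l(t)\big).
$$

Let $T$ be the $k$-th order statistic of the items in $A$, with density $\rho$. Multiply the last identity by $f_l(t)$ and sum over $l\in A$:

$$
g(t)\sum_{l\in A}f_l(t)=\rho(t)\,e^{\pm(2|t-b|+8/S)}.
$$

We have $f_l(t)=s_le^{\pm|t-b|}$ for every $l$, and $S-1\le\sum_{l\in A}s_l\le S$. Consequently,

$$
g(t)\prod_{j\in J}f_j(t)=\frac{\prod_{j\in J}s_j}{S}\,\rho(t)\,e^{\pm(5|t-b|+10/S)}. \tag{11}
$$

**Concentration of the threshold.** Take $m=\lfloor\sqrt S\rfloor$. Then $m\ge5$, $m\ge\frac56\sqrt S$, and $m+2\le S/2$. Since $T_k\le T\le T_{k+2}$, inequalities (8) and (9) give

$$
\mathbb Ee^{m|T-b|}\le2e^{2m(m+2)/S}\le2e^{2.8}\le e^{3.5}.
$$

By Jensen's inequality, $\mathbb Ee^{5|T-b|}\le e^{21/\sqrt S}$ and $\mathbb Ee^{-5|T-b|}\ge e^{-21/\sqrt S}$. Integrating (11) proves (10).

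**Comparison with LapSum.** Implicit differentiation gives $\partial p_j/\partial r_i=s_is_j/S$ for $i\ne j$. Thus (10) compares the off-diagonal entries. Both Jacobians are symmetric, and their rows sum to zero by translation invariance. Their negatives are therefore graph Laplacians with edge weights $W_{\{i,j\}}$ and $s_is_j/S$. This gives the claims for the diagonal entries and for the quadratic forms.

Finally, by (9),

$$
P_{kj}=\int_{k-1}^k\frac{f_j(b(x))}{M'(b(x))}\,dx=\frac{s_j}{S}\,e^{\pm4/S}.
$$

Combining this with (10) for $J=\{j\}$ completes the proof. ∎

## B. Arbitrary densities

Fix $r$ and $k$, and put

$$
V=\sum_ip_i(1-p_i),\qquad q_i=s_i/S,\qquad Y=M(T_k)-k.
$$

Then $\bar\pi(k)=\mathbb E\,p(k+Y)$, and $|\mathbb EY|\le1$ by Observation 3.2.

If $k\pm z\in(0,n)$, the number of noisy scores below $b(k\pm z)$ has mean $k\pm z$. Its variance is at most $V+z$, because $u(1-u)$ is $1$-Lipschitz. Bernstein's inequality yields

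$$
\Pr(|Y|>z)\le2\exp\Big(-\frac{z^2}{2V+3z}\Big),\qquad\text{and hence}\qquad\mathbb EY^4\le C(1+V)^2. \tag{12}
$$

### B.1 Upper bound in Theorem 5.1

Assume that $\Lambda<\infty$ and $\kappa=1$, so that $V\le S$. Write $S(x)=M'(b(x))$. The derivative $p'(x)$ is a probability vector, with $p'(k)=q$. Differentiating once more gives, almost everywhere,

$$
|S'(x)|\le\Lambda,\qquad\|p''(x)\|_1\le2\Lambda/S(x).
$$

It follows that, for $k+y\in(0,n)$,

$$
\|p(k+y)-p(k)-yq\|_1\le\min\big(2|y|,\ 4\Lambda y^2/S\big).
$$

The first bound is immediate. The second follows from Taylor's formula when $|y|\le S/(2\Lambda)$, and from the first bound otherwise.

Put $y=Y$ and take expectations. Use the first bound if $S\le1$ and the second if $S>1$. By (12), the expected remainder is at most $C\Lambda$. Observation 3.2 now gives $\|\pi(k)-p(k)\|_1\le2+C\Lambda$, which suffices because $\Lambda\ge1$. ∎

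### B.2 Repeated scores

Suppose that $f$ is differentiable at every $b-r_i$. Put $\psi_i=f_i'(b)/f_i(b)$ and $\bar\psi=\sum_iq_i\psi_i$. Repeat each score $\nu$ times and use the budget $\nu k$. This leaves $b$ and each $p_i$ unchanged. A superscript $\nu$ marks quantities of the enlarged instance.

**Lemma B.1.** *As $\nu\to\infty$,*

$$
\nu(\bar\pi_i^\nu-p_i)=q_i\Big(\mathbb EY^\nu+\frac V{2S}(\psi_i-\bar\psi)\Big)+o(1).
$$

*Proof.* We have $\bar\pi_i^\nu=\mathbb E\,p_i(k+Y^\nu/\nu)$ and $p_i''(k)=q_i(\psi_i-\bar\psi)/S$. Hence

$$
p_i(k+x)=p_i+q_ix+\big(\tfrac12p_i''(k)+\eta(x)\big)x^2,
$$

where $\eta$ is bounded and tends to zero at zero.

The event $Y^\nu\le z\sqrt\nu$ says that at least $\nu k$ noisy scores lie below $b(k+z/\sqrt\nu)$. This count has mean $\nu k+z\sqrt\nu$ and variance $\nu V(1+o(1))$. By the central limit theorem, $Y^\nu/\sqrt\nu$ converges in law to $\mathcal N(0,V)$. Its square is uniformly integrable by (12). Taking expectations in the expansion proves the lemma. ∎

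*Proof of the lower bound in Theorem 5.1.* Let $x,x'$ be points at which $f$ is differentiable. Take $a$ copies of each of the scores $\pm x$ and $a'$ copies of each of $\pm x'$, with $k=a+a'$. By symmetry, $b=0$ and $\bar\psi=0$. Lemma B.1 and Observation 3.2 give

$$
\sup_nD_n\ge\frac V{2S}\sum_iq_i|\psi_i|-2.
$$

Let $a/a'$ tend to $f(x')/f(x)$, so that each of the two groups contributes half of $S$. We obtain

$$
\sup_nD_n\ge\frac18\cdot\frac{|f'(x)|}{f(x)}\cdot\frac{F(x')(1-F(x'))}{f(x')}-2.
$$

Take the supremum over $x$ and $x'$. ∎

*Proof of Proposition 4.2.* Consider Laplace noise and an enlarged instance as above. By (10), the item of rank $\nu k$ is a copy of item $i$ with probability tending to $q_i$. By (12), its noisy score tends to $b$ in probability. Observation 3.2 therefore gives

$$
\nu(\pi_i^\nu-\bar\pi_i^\nu)\to q_ip_i.
$$

Summing over $i$ shows that $-\mathbb EY^\nu\to\bar p:=\sum_iq_ip_i$. By Lemma B.1,

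$$
\nu(\pi_i^\nu-p_i)\to q_i\delta_i,\qquad\delta_i=p_i-\bar p+\frac V{2S}(\psi_i-\bar\psi).
$$

Increasing the enlarged budget by $\sigma$ increases $p_i$ by $(\sigma q_i+o(1))/\nu$. The hypothesis thus forces $\sigma\ge\delta_i$.

Choose scores with $b=0$ such that $N^2$ items have value $1/N$, another $2N+1$ items have value $\frac12+\frac1N$, and one item $j$ has value $\frac12-\frac1N$. The budget is the integer $2N+3$. As $N\to\infty$, we have $\bar p\to\frac14$, $\bar\psi\to0$ and $V/S\to\frac34$, while $\psi_j=1$. Hence $\delta_j\to\frac12-\frac14+\frac38=\frac58$. ∎

## C. The rate for log-concave densities

We prove Theorem 5.2, with $\kappa=1$. The function $I(u)/u^2$ decreases strictly from infinity, and by (3) it is at most $2$ at $u=\frac12$. Thus $u=u_n$ is well defined. Write $h=nu=I(u)/u$.

**Upper bound.** Let $x_0=F^{-1}(u)$ and $m=\lceil h\rceil$. Define a symmetric distribution function $\tilde F$ by

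$$
\tilde F=F\ \text{ on }[x_0,-x_0],\qquad\tilde F(x)=ue^{h(x-x_0)}\ \text{ for }x<x_0 .
$$

The derivatives match at $x_0$. By concavity and symmetry, $|I'|\le h$ on $(u,1-u)$. Hence $\tilde F\in\mathcal G_m$. Also $|\tilde F-F|\le u$ everywhere. Define $\tilde F_i$ and $\tilde M$ from $\tilde F$, leaving the random variables unchanged.

Suppose that $k+1+m\le n$, and put $\tau=\langle T_{k+1+m}\rangle_{\tilde M}$. By (2) and Proposition 3.5,

$$
\pi_j(k)\le\mathbb E\tilde F_j(T_{k+1})+u\le\tilde F_j(\tau)+u\le F_j(\tau)+2u.
$$

By Observation 3.2,

$$
M(\tau)\le\mathbb EM(T_{k+1+m})+2nu\le k+2+3h.
$$

Therefore $\pi_j(k)\le p_j(k+2+3h)+2u$. This also holds trivially when $k+1+m>n$. The positive parts of $\pi(k)-p(k)$ thus sum to at most $2+5h$, and $D_n\le4+10h$.

**Lower bound.** After decreasing $c$, it suffices to treat $h$ larger than an absolute constant. By (3), $h^2=nI(u)\le n/2$. Put

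$$
a=2\lfloor h^2/2\rfloor,\qquad\ell=\lfloor h/2\rfloor,\qquad v=\frac{\ell}{n-a}\le u,\qquad k=\frac a2+\ell.
$$

Give $a$ items the score $0$, and give the others the score $d=-F^{-1}(v)\ge0$. Then $b(k)=0$. By (4), the function

$$
g(x)=(n-a)\,F\big(F^{-1}(\tfrac12+x)-d\big),\qquad|x|<\tfrac12,
$$

is convex. It is nonnegative, with $g(0)=\ell$ and $\gamma:=g'(0)=(n-a)I(v)/f(0)$. Since $hv\le I(v)\le I(u)$, (3) gives

$$
2\ell h\le\gamma\le4h^2\le8a.
$$

Consequently, $g(x)-\ell-\gamma x$ is nonnegative everywhere and is at least $\ell$ for $x\le-1/h$.

Let $\xi=F(T_k)-\frac12$. By Observation 3.2,

$$
a|\mathbb E\xi|+|\mathbb Eg(\xi)-\ell|=\|\bar\pi(k)-p(k)\|_1\le D_n+1.
$$

It follows that

$$
\ell\,\Pr(\xi\le-1/h)\le\mathbb E[g(\xi)-\ell-\gamma\xi]\le8(D_n+1).
$$

Counting only the $a$ items with score $0$, we have

$$
\Pr(\xi\le-1/h)\ge\Pr\Big(\mathrm{Bin}\big(a,\tfrac12-\tfrac1h\big)\ge\tfrac a2+\ell\Big).
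$$

The right side depends only on $h$. As $h\to\infty$, the required excess over the mean is asymptotic to $3h/2$, and the standard deviation is asymptotic to $h/2$. The probability therefore tends to $\Pr(\mathcal N(0,1)\ge3)>0$. Hence $D_n+1\ge ch$. ∎
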